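# Temporal Difference Learning without Error-Feedback: The Exact Price of Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent on a smooth, strongly convex function survives any contractive compression of its update, and a compression factor $\delta$ slows it by a factor of $\delta$. Temporal difference (TD) learning is known to behave in the same way when it is equipped with error-feedback. We determine how robust TD learning is *on its own*, for on-policy evaluation with linear features and discount factor $\gamma$. First, the worst-case iteration complexity under top-$k$ sparsification is $\delta^{\pi/(2\arccos\gamma)}$, up to an arbitrarily small error in the exponent. This exponent tends to infinity as $\gamma\to1$. Second, we characterize the scale-invariant, sign-symmetric, piecewise continuous compressors under which TD learning always converges: they are those that point along the gradient of a potential. In particular, the one-bit sign operator always converges, while max-normalized rounding can diverge at every bit width. Third, all $\delta$-contractive compressors converge if and only if $\delta\gamma^2\le1$. The negative results hold without noise, and the positive results extend to mini-batches drawn from one Markov trajectory.

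## 1 Introduction

Large learning systems often replace an update direction by its signs, its largest entries, or a rounded copy. In smooth, strongly convex optimization the effect is well understood. With exact gradients, every $\delta$-contractive compressor converges in $O(\delta\log(1/\epsilon))$ steps at a fixed condition number [2]. Error-feedback, which stores the discarded part of an update and adds it back later, is needed to cope with noise, non-smoothness or heterogeneous workers [2, 3].

**Motivation.** Mitra, Pappas and Hassani [1] asked whether reinforcement learning algorithms share this robustness. They proved that TD learning *with* error-feedback does. Without error-feedback, they proved noiseless convergence only for
$$\delta<\frac{1}{1-\omega^2(1-\gamma)^2},$$
where $\omega$ is the smallest eigenvalue of the feature covariance. This permits almost no compression. It leaves open whether the robustness belongs to TD learning or is supplied by the memory mechanism. We show that the memory supplies it, and we measure the difference.

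### 1.1 Contributions

1. **The exact price of sparsification.** Theorem 1 covers top-$k$, scaled sign, low-rank truncation and every other nearest-point compressor. For any $p>\pi/(2\arccos\gamma)$, they converge in $\tilde O(\delta^p)$ steps, in any dimension. For top-$k$, no exponent below $\pi/(2\arccos\gamma)$ is possible.

2. **A characterization of safe compressors.** Within a broad regularity class, Theorem 2 shows that a compressor converges on all TD problems if and only if it has a potential. It then converges on all Lipschitz, strongly monotone problems as well.

3. **A sharp universal threshold.** Theorem 3 replaces the condition of [1] by the necessary and sufficient condition $\delta\gamma^2\le1$, which does not involve the features.

4. **Markovian sampling.** Theorem 4 turns each positive result into a finite-time bound for mini-batch TD learning, without a projection step.

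**Scope.** Step-sizes are constant, and the negative results are worst-case statements. The hard instance in Theorem 1 depends on the step-size. The constants in Theorem 2 are not explicit, and the batch sizes in Theorem 4 are not optimized.

### 1.2 Related Work

• **Compressed and adaptive TD learning.** The closest work is [1]. Quantized TD learning over rate-limited channels is studied in [5, 6], and adaptive rescalings of the TD direction in [7, 8]. These papers give convergence guarantees for particular schemes. We know of no earlier lower bound that separates compressed TD learning from compressed gradient descent.

• **Learning in games.** That integrability is *sufficient* for convergence is an idea of Hart and Mas-Colell [9] and of Hofbauer and Sandholm [10], who also give non-integrable examples that fail. Our sufficiency proof adapts their Lyapunov argument to discontinuous compressors. The main new content of Theorem 2 is that *every* non-integrable compressor in our class fails, already on a linear TD problem. The slow convergence of fictitious play [11] is a phenomenon related to Theorem 1.

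• **Tools.** Our upper bound uses a Zames–Falb multiplier [12, 13] of fractional order. Periodic counterexamples have been built from frequency-domain data in [14], where the nonlinearity is chosen to fit the orbit. Ours is fixed to be top-$k$. We also use Sibuya's distribution [15], an injectivity theorem going back to Funk and Michel [16], and an observation of Horn and Steinberg on polar factors [17].

## 2 Model and Problem Setup

A *TD problem* consists of a finite, irreducible, aperiodic Markov chain with transition matrix $P$, a reward function $R$, a discount factor $\gamma\in(0,1)$, and a feature matrix $\Phi$. The matrix $\Phi$ has $K$ linearly independent columns and rows $\phi(s)$. For a transition $X=(s,s')$, the TD(0) direction is
$$g(X,\theta)=\big(R(s)+\gamma\langle\phi(s'),\theta\rangle-\langle\phi(s),\theta\rangle\big)\phi(s).$$
Let $D$ be the diagonal matrix of stationary probabilities. The steady-state mean of $g$ is [4]
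$$\bar g(\theta)=-A(\theta-\theta^*),\qquad A=\Phi^\top D(I-\gamma P)\Phi .$$

**Compression.** As in [1], a map $\mathcal Q:\mathbb R^K\to\mathbb R^K$ is *$\delta$-contractive*, for $\delta\ge1$, if
$$\|\mathcal Q(y)-y\|^2\le(1-1/\delta)\|y\|^2\quad\text{for all }y.\tag{1}$$
This implies
$$\langle\mathcal Q(y),y\rangle\ge\frac{\|y\|^2}{2\delta},\qquad\|\mathcal Q(y)\|\le2\|y\|.\tag{2}$$

**The algorithm.** We study
$$\theta_{t+1}=\theta_t+\alpha q_t,\qquad q_t=\mathcal Q(y_t+\xi_t),\qquad y_t=\bar g(\theta_t),\tag{3}$$
where $\xi_t$ is the sampling error. The *mean-path* iteration has $\xi_t=0$. Write $d_t=\|\theta_t-\theta^*\|$.

Since $y_{t+1}=y_t-\alpha Aq_t$, only the product $\alpha A$ matters. We fix the scale by letting $\mathcal P(\gamma,\kappa)$ be the class of TD problems, of any size, with discount factor $\gamma$ and
$$\|A\|\le1,\qquad x^\top Ax\ge\|x\|^2/\kappa\quad\text{for all }x.$$
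In this class, $d_t/\kappa\le\|y_t\|\le d_t$.

**Definition 1.** Iteration (3) is *stable* if there are $C\ge1$ and $\rho,\eta\in(0,1)$ with the following property. For every $\theta_0$ and every error sequence with $\|\xi_t\|\le\eta\|y_t\|$, we have $\|y_t\|^2\le C\rho^t\|y_0\|^2$ for all $t$.

## 3 The Exact Price of Sparsification

Call $\mathcal Q$ a *nearest-point compressor* if $\mathcal Q(y)$ is a closest point to $y$ in a fixed closed cone. The cone need not be convex, and ties may be broken arbitrarily. Examples are top-$k$, with $\delta=K/k$, the scaled sign $\|y\|_1\operatorname{sign}(y)/K$, with $\delta=K$, and best low-rank approximation.

**Theorem 1.** *Let $\gamma\in(0,1)$ and*
$$p_\gamma=\frac{\pi}{2\arccos\gamma}.$$

*(a) Let $p>p_\gamma$ and $\kappa\ge1$. There is $C=C(\gamma,p,\kappa)$ such that, for each $\delta\ge1$, some step-size $\alpha\in[\delta^{1-p}/C,\ \delta^{1-p}]$ has the following property. For every problem in $\mathcal P(\gamma,\kappa)$, every $\delta$-contractive nearest-point compressor, and all errors with $\|\xi_t\|\le\alpha\|y_t\|/(2\sqrt\delta)$,*
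$$\|y_t\|^2\le C\delta^{p+1}\exp\Big(-\frac{t}{C\delta^p}\Big)\|y_0\|^2 .$$

*(b) Let $1\le p<p_\gamma$. There is $\kappa=\kappa(\gamma,p)$ such that the following holds for all large $\delta$ and every $\alpha>0$. There are integers $k\le K\le\delta k$, a problem in $\mathcal P(\gamma,\kappa)$ with $K$ features, and $\theta_0\ne\theta^*$, for which the mean-path top-$k$ iteration satisfies*
$$d_t\ge d_0/2\qquad\text{for all }t\le\delta^p .$$
*If $\alpha\ge\delta^{1-p}/4$, then $d_t$ can be made to grow geometrically.*

**Discussion.** The exponent is $1.5$ at $\gamma=0.5$, about $3.5$ at $\gamma=0.9$, and about $11.1$ at $\gamma=0.99$. It is asymptotic to $\pi/\sqrt{8(1-\gamma)}$ as $\gamma\to1$. As $\gamma\to0$, it tends to the exponent $1$ of gradient descent.

With error-feedback, $O(\kappa^2\delta\log(\kappa/\epsilon))$ steps suffice on the same class. This is the mean-path result of [1] in our normalization (Lemma 3). Thus error-feedback leaves the order in $\delta$ unchanged for noiseless gradient descent, but saves an arbitrarily large power of $\delta$ for noiseless TD learning.

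## 4 Which Compressors Are Safe?

We now ask which compressors converge at all. Call $\mathcal Q$ *regular* if it is contractive, satisfies $\mathcal Q(cy)=c\mathcal Q(y)$ for $c>0$, and has the following structure. Finitely many hyperplanes through the origin cut $\mathbb R^K$ into open convex cones, called *cells*, such that:

- $\mathcal Q(-y)=-\mathcal Q(y)$ on the cells;
- on each cell $\Gamma$, the map $\mathcal Q$ agrees with a map $\mathcal Q_\Gamma$ that is continuous on $\overline\Gamma$;
- every value $\mathcal Q(y)$ equals $\mathcal Q_\Gamma(y)$ for some cell with $y\in\overline\Gamma$.

A *potential* for $\mathcal Q$ is a continuous function $N$, positive away from $0$ and positively homogeneous of degree one, such that on each cell $N$ is $C^1$ and $\mathcal Q(y)$ is a positive multiple of $\nabla N(y)$. The multiple may depend on $y$, and $N$ need not be convex.

**Theorem 2.** *For a regular compressor on $\mathbb R^K$, $K\ge2$, the following are equivalent.*

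*(i) For every TD problem with $K$ features and any discount factor, there are arbitrarily small step-sizes for which all mean-path trajectories are bounded.*

*(ii) $\mathcal Q$ has a potential.*

*(iii) For every Lipschitz map $\bar g$ such that $-\bar g$ is strongly monotone, iteration (3) is stable for all sufficiently small $\alpha$.*

The scaled sign has potential $\|y\|_1$. Top-$k$ has potential $\|\mathcal Q(y)\|$. The usual integer quantizer has none.

**Corollary 1.** *Let $K\ge3$ and $s\ge1$ be integers, and let*
$$\mathcal Q(y)=\frac{\|y\|_\infty}{s}\operatorname{round}\Big(\frac{s\,y}{\|y\|_\infty}\Big),$$
*with ties rounded toward zero. There is a TD problem on which the mean-path iteration diverges from an open set of initial points, for all sufficiently small step-sizes.*

Safety therefore depends on the geometry of the compressor, and is not monotone in its accuracy. The next result says exactly when accuracy alone is enough.

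**Theorem 3.** *If $\delta\gamma^2\le1$, then (3) is stable for all sufficiently small $\alpha$, for every $\delta$-contractive compressor and every TD problem with discount factor $\gamma$.*

*If $\delta\gamma^2>1$, there are a $\delta$-contractive compressor and a two-feature TD problem with discount factor $\gamma$ whose mean-path iteration diverges for every $\alpha>0$ and every $\theta_0\ne\theta^*$.*

## 5 Analysis under Markovian Sampling

Let $X_0,X_1,\dots$ be the transitions of a single trajectory, and let $\tau$ be the $1/4$-mixing time of the chain $(X_i)$. With batch size $b$, the input to the compressor is
$$y_t+\xi_t=\frac1b\sum_{i=tb}^{(t+1)b-1}g(X_i,\theta_t).$$
Let $\sigma=\max_X\|g(X,\theta^*)\|$. Since $g$ is affine in $\theta$ and $A$ is invertible, there is $G$ such that $\|g(X,\theta)-\bar g(\theta)\|\le\sigma+G\|\bar g(\theta)\|$ for all $X,\theta$.

**Theorem 4.** *Suppose that $\alpha\|A\|\le1$ and that (3) is stable with constants $C,\rho,\eta$. Put $C'=800C/(\eta^2(1-\rho))$. If $b\ge C'\tau G^2$, then*
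$$\mathbb E\|y_t\|^2\le C\Big(\frac{1+\rho}{2}\Big)^t\|y_0\|^2+\frac{C'\tau\sigma^2}{b}.$$

**Discussion.** In the setting of Theorem 1(a), the constant $C'$ is polynomial in $\delta$. The number of compressed messages needed to reach the noise floor is $\tilde O(\delta^p)$. Larger batches do not remove the instability in Theorem 1(b). Its divergent orbits have no ties, so the sampled iterates follow them over any fixed horizon as $b\to\infty$.

## 6 Technical Challenges and Overview of the Proof Techniques

All proofs start from one fact. TD matrices are exactly the real matrices whose complex quadratic form takes values in the open sector of half-angle
$$\beta=\arcsin\gamma .$$

**Proof sketch for Theorem 1(a).** A nearest-point compressor is a subgradient of a convex function, and this function of $y_t$ decreases in continuous time. It is not smooth, however, and a discrete step can increase it to first order in $\alpha$. We therefore compare each iterate with its whole past, using power-law weights. In the frequency domain, this multiplies $A$ by $(1-z)^{-1/p}$, whose phase is at most $\pi/(2p)$. Positivity survives when $\beta+\pi/(2p)<\pi/2$, that is, when $p>p_\gamma$.

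**Proof sketch for Theorem 1(b).** We design the trajectory first and the matrix afterwards. Each coordinate waits at the selection threshold, is selected during a heavy-tailed burst, and ends the burst with its sign reversed. The bursts are chosen so that, at every frequency, the phase between the update and its effect stays below $\beta$. A well-conditioned TD matrix can then be fitted one frequency at a time.

**Proof sketch for Theorem 2.** A nearly skew-symmetric matrix makes $y_t$ circle in a chosen plane. The logarithmic growth per turn is, up to sign, the circulation of $\mathcal Q(y)/\langle\mathcal Q(y),y\rangle$ around a great circle. Safety forces almost all these circulations to vanish, and integral geometry then produces a potential.

## 7 Conclusion and Future Work

Without error-feedback, TD learning is less robust than gradient descent at every positive discount factor. Compressors without a potential can make it diverge, and top-$k$ can slow it by a high power of the compression factor. We do not know whether time-varying step-sizes can lower this power, whether the sign operator attains it, or whether sign symmetry can be dropped from Theorem 2.

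## Appendix A. Preliminary Results and Facts

Notation introduced inside a proof is local to that proof. Throughout, $\beta=\arcsin\gamma$.

**Lemma 1 (TD matrices).** *A real matrix $A$ is the matrix of a TD problem with discount factor $\gamma$ if and only if*
$$x^*Ax\ne0\quad\text{and}\quad|\arg x^*Ax|<\beta\qquad\text{for all nonzero }x\in\mathbb C^K.\tag{4}$$
*The rewards may be taken to be zero.*

*Proof.* For a TD problem, put $V=\Phi x$. Then
$$x^*Ax=\|V\|_D^2(1-\gamma\zeta),\qquad\zeta=\frac{\langle V,PV\rangle_D}{\|V\|_D^2}.$$
Jensen's inequality gives $\|PV\|_D\le\|V\|_D$, so $|\zeta|\le1$. If $|\zeta|=1$, then $PV=\zeta V$, and aperiodicity forces $\zeta=1$. Otherwise $1-\gamma\zeta$ lies in the open disc of radius $\gamma$ about $1$. The arguments of the points of this disc fill $(-\beta,\beta)$. This proves (4).

Conversely, assume (4) and let $S=(A+A^\top)/2\succ0$. Then $A=S^{1/2}(I+Z)S^{1/2}$, where $Z$ is skew-symmetric and $\|Z\|<\tan\beta$. Pad $Z$ with a zero row and column if $K$ is odd. In a suitable orthonormal basis, $I+Z$ is a direct sum of $2\times2$ blocks. Each block acts on $\mathbb R^2=\mathbb C$ as multiplication by a positive multiple of $1-\gamma\bar\zeta_j$, for some $|\zeta_j|<1$. Hence
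$$A=LA_0L^\top,\qquad A_0=\bigoplus_j\tfrac12(1-\gamma\bar\zeta_j),$$
for a real matrix $L$ of full row rank.

Choose $n\ge3$ so that every $\zeta_j$ is interior to the convex hull of the $n$-th roots of unity. Then $\zeta_j$ is the mean of a distribution of full support on these roots. Consider the chain on the roots that multiplies its state by an independent draw from this distribution, and use the state itself as a feature in $\mathbb R^2$. The stationary law is uniform, the feature has mean zero and covariance $I/2$, and the TD matrix is $\frac12(1-\gamma\bar\zeta_j)$.

Run these chains independently and stack their features. All transition probabilities are positive, and the TD matrix is $A_0$. Applying $L$ to the feature vectors gives $A$. ∎

**Lemma 2 (Nearest-point compressors).** *Let $\mathcal Q$ be a $\delta$-contractive nearest-point compressor, and put $N(y)=\|\mathcal Q(y)\|$. Then $N$ is $1$-Lipschitz, and*
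$$\langle\mathcal Q(y),y\rangle=N(y)^2\ge\frac{\|y\|^2}{\delta},\qquad\langle\mathcal Q(y),y-y'\rangle\ge\frac{N(y)^2-N(y')^2}{2}.$$

*Proof.* Let $\mathcal C$ be the cone. Optimality along the ray through $\mathcal Q(y)$ gives $\langle\mathcal Q(y),y\rangle=N(y)^2$. So $\|y-\mathcal Q(y)\|^2=\|y\|^2-N(y)^2$, and (1) gives the lower bound on $N$. Next,
$$\tfrac12N(y)^2=\max_{q\in\mathcal C}\big(\langle q,y\rangle-\tfrac12\|q\|^2\big),$$
and the maximum is attained at $\mathcal Q(y)$. Using $q=\mathcal Q(y)$ in the maximum for $y'$ gives the last inequality. Finally, $N(y)=\max\{\langle q,y\rangle:q\in\mathcal C,\ \|q\|\le1\}$, which is $1$-Lipschitz. ∎

For comparison, we restate the perturbed-iterate argument of [1] in our normalization.

**Lemma 3 (Error-feedback).** *Let $\mathcal Q$ be $\delta$-contractive. Set $q_t=\mathcal Q(e_{t-1}+y_t)$, $\theta_{t+1}=\theta_t+\alpha q_t$ and $e_t=e_{t-1}+y_t-q_t$, with $e_{-1}=0$. On $\mathcal P(\gamma,\kappa)$, the step-size $\alpha=1/(20\kappa\delta)$ gives*
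$$d_t\le4\kappa\Big(1-\frac1{80\kappa^2\delta}\Big)^td_0 .$$

*Proof.* Put $x_t=\theta_t+\alpha e_{t-1}-\theta^*$, so that $x_{t+1}=(I-\alpha A)x_t+\alpha^2Ae_{t-1}$. Then
$$\|x_{t+1}\|\le\Big(1-\frac{\alpha}{2\kappa}\Big)\|x_t\|+\alpha^2\|e_{t-1}\|,\qquad\|e_t\|\le\Big(1-\frac1{2\delta}+\alpha\Big)\|e_{t-1}\|+\|x_t\|.$$
Hence $\|x_t\|+\frac{\alpha}{4\kappa}\|e_{t-1}\|$ contracts by $1-\frac{\alpha}{4\kappa}$ at each step. It starts at $d_0$ and is at least $d_t/(4\kappa)$. ∎

## Appendix B. The Upper Bound: Proof of Theorem 1(a)

Let $\nu=1/p\in(0,1)$, so that $\beta+\nu\pi/2<\pi/2$. Set
$$\Lambda=\frac{\kappa}{\cos(\beta+\nu\pi/2)},\qquad n=\lceil(160\Lambda\delta)^p\rceil,\qquad\alpha=\frac\delta n\le\frac1{160}.$$
Let $u_t=y_t+\xi_t$. The bound on the errors and Lemma 2 give
$$\|y_t\|\le2\|u_t\|\le2\sqrt\delta\,\|q_t\|,\qquad\|\xi_t\|\le\alpha\|q_t\|.\tag{5}$$

Fix a horizon $T$. In the sums below, set $q_t=\xi_t=0$ outside $0\le t<T$, and set $u_t=y_t=y_0$ for $t<0$. Write $\oint$ for the average over the unit circle, and let $\hat q(z)=\sum_tq_tz^t$. Define
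$$N_0=N(y_0),\qquad E=\sum_t\|q_t\|^2,\qquad Y=\oint|1-z|^{-\nu}\|\hat q(z)\|^2,$$
$$R_i=\sum_t\langle q_t,Aq_{t-i}\rangle=\oint z^i\,\hat q(z)^*A\hat q(z).$$
Note that $|R_i|\le E$.

**Step 1: Bounding $Y$ by $E$.** Write $(1-z)^{-\nu}=\sum_{j\ge0}c_jz^j$. The coefficients decrease from $c_0=1$ to $0$. Thus the weights $h_j=c_{j-1}-c_j$, for $j\ge1$, are nonnegative and sum to one. Moreover,
$$\sum_{j\ge1}h_j\min(j,T)=\sum_{j<T}c_j=\prod_{j=1}^{T-1}\Big(1+\frac\nu j\Big)\le3T^\nu.$$
By Lemma 2 and telescoping,
$$\sum_t\langle q_t,u_t-u_{t-j}\rangle\ge-\tfrac12\min(j,T)N_0^2.\tag{6}$$
We also have
$$u_t-u_{t-j}=-\alpha A(q_{t-1}+\dots+q_{t-j})+\xi_t-\xi_{t-j}.$$
By (5), the error terms contribute at most $2\alpha E$ to the left side of (6). Multiplying (6) by $h_j$ and summing over $j$ therefore gives
$$\sum_{i\ge1}c_{i-1}R_i\le2E+2T^\nu N_0^2/\alpha.$$
Since $c_i=c_{i-1}-h_i$ and $|R_i|\le E$, it follows that
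$$\sum_{i\ge0}c_iR_i\le4E+2T^\nu N_0^2/\alpha .$$

The function $(1-z)^{-\nu}$ is integrable on the circle, and its Fourier coefficients are the $c_j$. So the left side above equals $\oint\operatorname{Re}[(1-z)^{-\nu}\hat q^*A\hat q]$. The two factors have arguments at most $\nu\pi/2$ and $\beta$ in absolute value, and $|\hat q^*A\hat q|\ge\|\hat q\|^2/\kappa$. The integral is thus at least $Y/\Lambda$, and
$$Y\le\Lambda\big(4E+2T^\nu N_0^2/\alpha\big).\tag{7}$$

**Step 2: Bounding $E$ by a small multiple of $Y$.** For $j\le n$, the polynomial $D_j(z)=z+\dots+z^j$ satisfies $|D_j|\le\min(n,2/|1-z|)$ on the circle. Hence
$$|D_j|\le2n^{1-\nu}|1-z|^{-\nu},\qquad|D_n|^2\le2n^{2-\nu}|1-z|^{-\nu}.\tag{8}$$
Lemma 2 gives $E=\sum_t\langle q_t,u_t\rangle$. For each $1\le j\le n$, (5) and (8) then yield
$$\begin{aligned}E&=\sum_t\langle q_t,y_{t-j}\rangle-\alpha(R_1+\dots+R_j)+\sum_t\langle q_t,\xi_t\rangle\\&\le\sum_t\langle q_t,y_{t-j}\rangle+2\alpha n^{1-\nu}Y+\alpha E.\end{aligned}$$

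Average over $j$. The first term becomes $\sum_{s=-n}^{T-1}\langle\bar q_s,y_s\rangle$, where $\bar q_s=\frac1n\sum_{j=1}^nq_{s+j}$. By Parseval's identity, (8) and (5),
$$\sum_s\|\bar q_s\|^2\le2n^{-\nu}Y,\qquad\sum_{s=-n}^{T-1}\|y_s\|^2\le4\delta(E+nN_0^2).$$
The Cauchy–Schwarz and Young inequalities bound this first term by $\frac14(E+nN_0^2)+8\delta n^{-\nu}Y$. Using $\alpha=\delta/n\le1/4$, we obtain
$$E\le\tfrac12nN_0^2+20\delta n^{-\nu}Y.\tag{9}$$

**Step 3: Contraction.** Our choice of $n$ gives $80\Lambda\delta n^{-\nu}\le1/2$. Substituting (7) into (9) yields
$$E\le nN_0^2\big(1+80\Lambda(T/n)^\nu\big).$$
Since $\nu<1$, there is an integer $m=m(\gamma,p,\kappa)$ with $1+80\Lambda(2m)^\nu\le m/8$. Take $T=2mn$, so that $E\le mnN_0^2/8$.

Some $t\in[T/2,T)$ then has $\|q_t\|^2\le N_0^2/8$. At this time $N(y_t)\le\|q_t\|+\|\xi_t\|\le2\|q_t\|$, so $N(y_t)^2\le N_0^2/2$. For every $s<T$, we also have $\|y_s\|^2\le4\delta E\le\delta TN_0^2$. Restarting the argument at $t$ and repeating gives
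$$\|y_s\|^2\le\delta T\,2^{-\lfloor s/T\rfloor}\|y_0\|^2\qquad\text{for all }s.$$
As $T=O(\delta^p)$, this proves the claim. ∎

## Appendix C. The Lower Bound: Proof of Theorem 1(b)

**Lemma 4 (Divergent orbits).** *Let $0<a<2\beta/\pi$. There are $\alpha_0,c_1,C_1>0$, depending only on $a$ and $\gamma$, such that for every $0<\alpha\le\alpha_0$ there exist:*

- *integers $k\le K$ with $K/k\le C_1\alpha^{1-1/a}\log(1/\alpha)$;*
- *a real $K\times K$ matrix $A$ satisfying (4), $\|A\|\le C_1$ and $x^\top Ax\ge c_1\|x\|^2$;*
- *a mean-path top-$k$ trajectory without ties, with $d_t=(1+\varepsilon)^td_0$ for some $\varepsilon,d_0>0$.*

*Proof.* Put $T=(2/\alpha)^{1/a}$, which we may assume large, and $\rho=1-1/T$. Implied constants below do not depend on $T$ or on the frequency $z$.

**Step 1: A random burst.** Write $1-(1-z)^a=\sum_{\ell\ge1}f_\ell z^\ell$. The $f_\ell$ are positive and decreasing, and $f_\ell\asymp\ell^{-1-a}$. Draw independent gaps $\ell_0,\ell_1,\dots$ with
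$$\Pr(\ell_i=\ell)=f_\ell\rho^\ell,\qquad\Pr(\ell_i=\infty)=(1-\rho)^a=\alpha/2.$$
Define *spike times* $t_0=0$ and $t_{i+1}=t_i+\ell_i$, stopping at the first infinite gap. Then
$$U(z):=\mathbb E\sum_iz^{t_i}=(1-\rho z)^{-a},$$
and the expected number of spikes is $U(1)=2/\alpha$.

On the unit circle, $|\arg U|\le a\pi/2$. Also $\operatorname{Re}U\ge2^{-a}$. Indeed, $\operatorname{Re}(1-\rho z)^{-1}\ge1/2$, and concavity of $\log\cos$ gives $\operatorname{Re}w^a\ge(\operatorname{Re}w)^a$ whenever $\operatorname{Re}w>0$. Consequently
$$2\operatorname{Re}U-1\asymp|U|\gtrsim\min(T,|1-z|^{-1})^a.\tag{10}$$

**Step 2: A waveform carried by the burst.** Let $R\ge2$ be an integer, fixed in Step 3. For $0\le j<J$, say that a gap has *level* $j$ if it lies in $[R2^j,R2^{j+1})$. An infinite gap has level $J$, and other gaps have no level. Let $w_j$ be the probability of level $j$, so that $w_J=\alpha/2=T^{-a}$.

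If $R2^J\le T$, then $w_j\asymp(R2^j)^{-a}$ for $j<J$, with constants depending only on $a$. Take the largest $J$ with $R2^J\le c_aT$, where $c_a\le1$ is small enough that $w_j\ge\alpha/2$ for all $j$.

Let $\mu_0$ be the point mass at $0$. For $1\le j\le J$, let $\mu_j$ be uniform on $\{2^{j-1},\dots,2^j-1\}$, and put $\mu_{J+1}=0$. Define
$$\psi_j(u)=(\mu_j-\mu_{j+1})\big([0,u)\big)\in[0,1].$$
Each $\psi_j$ vanishes for $u\le0$. If $j<J$, it also vanishes for $u\ge2^{j+1}$, while $\psi_J(u)=1$ for $u\ge2^J$. Writing $j_i$ for the level of $\ell_i$, set
$$Y(t)=1-\sum_i\frac{\alpha}{w_{j_i}}\psi_{j_i}(t-t_i),$$
where gaps without a level contribute nothing.

The term of a finite gap returns to zero by the next spike. Therefore $|Y|\le1$, and $Y=1$ at every spike. Also $Y(t)=-1$ for $t\ge\Delta:=t_{\rm last}+2^J$. Let $q$ be the indicator of the spike times, and put $v(t)=(Y(t)-Y(t+1))/\alpha$.

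**Step 3: Spectra.** Hats denote generating functions, evaluated at $|z|=1$, $z\ne1$. Put $b_j=\hat\mu_j-\hat\mu_{j+1}$. Then
$$\hat q=\sum_iz^{t_i},\qquad\hat v=\sum_iz^{t_i}B_i,\qquad B_i=b_{j_i}/w_{j_i},$$
with $B_i=0$ if the gap has no level. Each $B_i$ is a function of $\ell_i$, and $\mathbb EB_i=\sum_jb_j=1$.

Let $F=\mathbb E[B_0z^{-\ell_0};\ \ell_0<\infty]$. Splitting each double sum according to the order of the two spikes, and using the renewal property, gives
$$\mathbb E|\hat q|^2=\frac2\alpha(2\operatorname{Re}U-1),\qquad\mathbb E\big[\overline{\hat q}\,\hat v\big]=\frac2\alpha\big(U+F\overline U\big).\tag{11}$$
The terms of $\hat v-\hat q=\sum_iz^{t_i}(B_i-1)$ are martingale differences, so
$$\mathbb E|\hat v-\hat q|^2\le\frac2\alpha\sum_{j\le J}\frac{|b_j|^2}{w_j}.\tag{12}$$

Let $x_j=2^j|1-z|$. For $j\le J$, we have $|1-\hat\mu_j|\le x_j$ and $|\hat\mu_j|\le\min(1,4/x_j)$. Thus $|b_j|\lesssim\min(x_j,1/x_j)$ for $j<J$, and $|b_J|\lesssim\min(1,1/x_J)$.

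Since $f_\ell\rho^\ell$ is decreasing, summation by parts gives, for $j<J$,
$$\big|\mathbb E[z^{-\ell_0}\mid\text{level }j]\big|\lesssim\min\big(1,1/(Rx_j)\big)\le(Rx_j)^{-1/2}.$$
Therefore, with constants depending only on $a$,
$$|F|\lesssim R^{-1/2}\sum_j\min\big(x_j^{1/2},x_j^{-3/2}\big)\lesssim R^{-1/2}.$$
Fix $R$ so large that $|F|\le1/2$ and $\arcsin|F|\le\frac12(\beta-a\pi/2)$. With $R$ fixed, $1/w_j\lesssim2^{ja}$ for all $j\le J$. So, by (10),
$$\sum_{j\le J}\frac{|b_j|^2}{w_j}\lesssim\sum_{j\le J}2^{ja}\min(1,x_j^{-2})\lesssim\min(T,|1-z|^{-1})^a\lesssim|U|.$$

Now combine these estimates with (10)–(12). There are a constant $C_2$ and a compact subset $\mathcal K$ of the open sector $\{\lambda\ne0:|\arg\lambda|<\beta\}$, both independent of $T$ and $z$, such that
$$\mathbb E|\hat q|^2\gtrsim1,\qquad\frac{\mathbb E[\overline{\hat q}\,\hat v]}{\mathbb E|\hat q|^2}\in\mathcal K,\qquad\frac{\mathbb E|\hat v|^2}{\mathbb E|\hat q|^2}\le C_2.\tag{13}$$

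**Step 4: Finitely many bursts.** For real $1\le x<1/\rho$, we have $\mathbb Ex^{t_{\rm last}}=\frac\alpha2U(x)$. This is at most $2$ at $x=1+1/(2T)$. Hence $\mathbb E\Delta^4\lesssim T^4$, and $\Pr(\Delta>n)\lesssim T^{-16}$ for $n=\lceil50T\ln T\rceil$. Also $|\hat q|\le\Delta$ and $|\hat v|\le2\Delta/\alpha\le T\Delta$.

Draw $m=\lceil T^{12}\rceil$ independent bursts. Consider the number of spikes, together with $|\hat q|^2$, $\overline{\hat q}\hat v$ and $|\hat v|^2$ at the $n$ roots of $z^n=-1$. Each of these $3n+1$ quantities has second moment $O(T^8)$. By Chebyshev's inequality, all their empirical means are within $1/T$ of their expectations, except with probability $O(n/T^2)$.

For large $T$, we can therefore fix $m$ bursts such that:

- all have $\Delta\le n$;
- their total number $k$ of spikes is at least $m/\alpha$;
- (13) holds for the empirical means at those roots, after slightly enlarging $\mathcal K$ and $C_2$.

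Put $K=mn$. Then $K/k\le n\alpha\lesssim\alpha^{1-1/a}\log(1/\alpha)$.

**Step 5: The orbit.** Identify $\mathbb R^K$ with the sequences $x:\mathbb Z\to\mathbb R^m$ satisfying $x(s+n)=-x(s)$. The shift $(\Pi x)(s)=x(s+1)$ is a signed permutation.

Restricting the $m$ bursts to $0\le s<n$ defines vectors $Y,q,v\in\mathbb R^K$. Each burst has $Y(n)=-1=-Y(0)$, so $v=(Y-\Pi Y)/\alpha$. Set
$$y_0=(1-\varepsilon)Y+\varepsilon q,\qquad v_\varepsilon=\frac{y_0-(1+\varepsilon)\Pi y_0}{\alpha}.$$
The vector $y_0$ equals $1$ at the $k$ spikes and has magnitude at most $1-\varepsilon$ elsewhere. So its top-$k$ compression is $q$, without ties.

Suppose that $A$ is invertible, commutes with $\Pi$, and satisfies $Aq=v_\varepsilon$. Then $y_1=(1+\varepsilon)\Pi y_0$, and by induction $y_t=(1+\varepsilon)^t\Pi^ty_0$. Since $\theta_t-\theta^*=-A^{-1}y_t$, we get $d_t=(1+\varepsilon)^td_0$. It remains to construct $A$.

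**Step 6: The matrix.** As $v_\varepsilon\to v$ when $\varepsilon\to0$, we can choose $\varepsilon>0$ so that the empirical form of (13) holds for $v_\varepsilon$, after one more slight enlargement.

The transform $\hat x(z)=\sum_{0\le s<n}x(s)z^s\in\mathbb C^m$, taken over the roots of $z^n=-1$, is a multiple of a unitary map. It turns $\Pi$ into multiplication by $z^{-1}$. At each root, write
$$e=\frac{\hat q(z)}{\|\hat q(z)\|},\qquad\frac{\hat v_\varepsilon(z)}{\|\hat q(z)\|}=\lambda e+r,\quad r\perp e.$$
Then $\lambda\in\mathcal K$ and $\|r\|^2\le C_2$. Let $A$ act at frequency $z$ by
$$A(z)=\lambda ee^*+re^*+er^*+M(I-ee^*).$$
This operator commutes with $\Pi$ and maps $q$ to $v_\varepsilon$. It is real, because $A(\bar z)=\overline{A(z)}$.

For $x=\zeta e+x_\perp$ with $x_\perp\perp e$,
$$\operatorname{Im}x^*A(z)x=|\zeta|^2\operatorname{Im}\lambda,$$
$$\operatorname{Re}x^*A(z)x\ge\Big(\operatorname{Re}\lambda-\frac{2C_2}{M}\Big)|\zeta|^2+\frac M2\|x_\perp\|^2.$$
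Choose $M$ so large that $\mathcal K-2C_2/M$ is still contained in the open sector. This choice does not depend on $T$. Summing over frequencies gives (4) and the lower bound on $x^\top Ax$. The norms of the blocks are bounded independently of $T$, so $\|A\|\le C_1$. ∎

**Proof of Theorem 1(b).** Since $p_\gamma=1/(1-2\beta/\pi)$, we can choose $a\in(0,2\beta/\pi)$ with $p<1/(1-a)$. Equivalently,
$$(p-1)(1/a-1)<1.$$
Put $c_2=\min(1/C_1,\alpha_0/2)$ and $\kappa=\max(1,1/(c_1c_2))$. By Lemma 1, each matrix below belongs to a problem in $\mathcal P(\gamma,\kappa)$.

If $\alpha>2$, take $K=k=1$ and $A=1$. Then $d_t=(\alpha-1)^td_0$.

If $\delta^{1-p}/4\le\alpha\le2$, apply Lemma 4 with step-size $c_2\alpha$ and use the matrix $c_2A$. The trajectory grows geometrically. For large $\delta$,
$$K/k=O\big(\delta^{(p-1)(1/a-1)}\log\delta\big)\le\delta.$$

If $\alpha<\delta^{1-p}/4$, take $A=I$, $k=1$, $K=\lfloor\delta\rfloor$ and $y_0=(1,\dots,1)$. The coordinates stay in $[0,1]$, and their sum falls by at most $\alpha$ per step. For $t\le\delta^p$, the sum is at least $K-\delta/4\ge K/2$. Hence $d_t\ge\sqrt K/2=d_0/2$. ∎

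## Appendix D. Safe Compressors: Proofs of Theorem 2 and Corollary 1

Put
$$W(y)=\frac{\mathcal Q(y)}{\langle\mathcal Q(y),y\rangle},$$
and define $W_\Gamma$ from $\mathcal Q_\Gamma$ in the same way. By (2), $\|W(y)\|\le4\delta/\|y\|$. By Euler's identity, the gradient condition on a potential is equivalent to $\nabla\log N=W$ on the cells. In particular, $\log N$ is locally Lipschitz away from $0$. Call $\Gamma$ *adjacent* to $y$ if $y\in\overline\Gamma$.

The implication (iii) ⇒ (i) is immediate from Lemma 1.

**Proof of (ii) ⇒ (iii).** Translate so that $\theta^*=0$. Let $\mathcal G$ be the set of $L$-Lipschitz maps $\bar g$ with $\bar g(0)=0$ and
$$\langle\bar g(x)-\bar g(x'),x-x'\rangle\le-\mu\|x-x'\|^2\quad\text{for all }x,x'.$$
This set is compact under locally uniform convergence. It is also invariant under the rescalings $\bar g\mapsto\bar g(c\,\cdot)/c$.

We claim that, for all small enough $\alpha$ and $\eta$, every trajectory with $\bar g\in\mathcal G$ and $\|\xi_t\|\le\eta\|y_t\|$ satisfies
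$$N(y_n)\le e^{-\mu/(16\delta^2)}N(y_0),\qquad n=\lceil1/\alpha\rceil.\tag{14}$$
This gives stability, because $N\asymp\|\cdot\|$ and $\|\theta_{t+1}-\theta_t\|\le4L\alpha\|\theta_t\|$.

Suppose (14) fails along a sequence with $\alpha,\eta\to0$. Rescale so that $\|\theta_0\|=1$, and interpolate the iterates linearly in the time $s=\alpha t$. For $t\le n$, the paths are uniformly Lipschitz and bounded away from $0$. Along a subsequence, the maps converge to some $\bar g\in\mathcal G$, and the paths converge to some $\theta(s)$, $0\le s\le1$. Put $y(s)=\bar g(\theta(s))$.

Near a given time $s$, and late in the subsequence, all updates $q_t$ are close to the finite set $\{\mathcal Q_\Gamma(y(s)):\Gamma\text{ adjacent to }y(s)\}$. So $\theta'(s)$, when it exists, lies in the convex hull of this set. By (2),
$$\theta'=\sum_\Gamma\lambda_\Gamma W_\Gamma(y),\qquad\lambda_\Gamma\ge0,\qquad0<\sum_\Gamma\lambda_\Gamma\le2\|y\|^2,\qquad\|\theta'\|\ge\frac{\|y\|}{2\delta}.$$

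A Lipschitz function has zero derivative almost everywhere on its zero set. Thus, for almost every $s$, the vector $y'(s)$ is parallel to each of our hyperplanes that contains $y(s)$. A short segment through $y(s)$ in this direction then lies in the closure of every adjacent cell. Hence
$$\frac{d}{ds}\log N(y(s))=\langle W_\Gamma(y),y'\rangle\quad\text{for every adjacent }\Gamma.$$
Strong monotonicity gives $\langle\theta',y'\rangle\le-\mu\|\theta'\|^2$. Averaging with weights $\lambda_\Gamma$, we find
$$\frac{d}{ds}\log N(y(s))=\frac{\langle\theta',y'\rangle}{\sum_\Gamma\lambda_\Gamma}\le-\frac{\mu}{8\delta^2}.$$
Integration over $[0,1]$ contradicts the failure of (14). ∎

**Proof of (i) ⇒ (ii).** For orthonormal $u,v$, let $n(\varphi)=u\cos\varphi+v\sin\varphi$, and define the circulation
$$H(u,v)=\int_0^{2\pi}\langle W(n(\varphi)),n'(\varphi)\rangle\,d\varphi .$$

**Step 1: Nonzero circulation causes divergence.** Suppose that $H(u,v)\ne0$ and that the plane $E$ spanned by $u,v$ lies in none of the hyperplanes. Replacing $v$ by $-v$ if necessary, assume $H<0$. Define
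$$m(\varphi)=\min\big\{-\langle W_\Gamma(n(\varphi)),n'(\varphi)\rangle:\ \Gamma\text{ adjacent to }n(\varphi)\big\}.$$
This function is bounded and lower semicontinuous. Its integral is $-H>0$, since the circle meets the hyperplanes in finitely many points. Approximating from below, choose a continuous periodic $m_0\le m$ with mean $c_0>0$. Let $\psi$ be periodic with $\psi'=m_0-c_0$.

Write $y=r\,n(\varphi)+y_\perp$ with $y_\perp\perp E$, and put
$$V(y)=re^{-\psi(\varphi)},\qquad J=vu^\top-uv^\top .$$
Then $Jn=n'$ and $Jn'=-n$. For nonzero $y\in E$ and any adjacent $\Gamma$,
$$\frac{\langle\nabla V(y),J\mathcal Q_\Gamma(y)\rangle}{V(y)}=\langle\mathcal Q_\Gamma(n),n\rangle\big(-\langle W_\Gamma(n),n'\rangle-\psi'\big)\ge\frac{c_0}{2\delta}=:3c.$$
By homogeneity and compactness, there is $\eta>0$ such that $\langle\nabla V(y),J\mathcal Q(y)\rangle\ge2cV(y)$ on the cone
$$\mathcal U=\{y\ne0:\ \|y_\perp\|\le\eta V(y)\}.$$

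Take $A=\zeta I-J$ with $\zeta>0$. It satisfies (4) for $\gamma$ close enough to one, so it is a TD matrix. The iteration is
$$y_{t+1}=y_t+\alpha J\mathcal Q(y_t)-\alpha\zeta\mathcal Q(y_t).$$
The function $V$ is $C^1$ near the compact slice $\mathcal U\cap\{V=1\}$. So we can fix $\zeta$ small enough that, for all small $\alpha$ and all $y_t\in\mathcal U$,
$$V(y_{t+1})\ge(1+c\alpha)V(y_t),$$
$$\|(y_{t+1})_\perp\|\le\|(y_t)_\perp\|+2\alpha\zeta\|y_t\|\le(1+c\alpha)\eta V(y_t).$$
The cone is therefore invariant, and all trajectories in it diverge. This contradicts (i). Hence (i) implies $H(u,v)=0$ for almost every orthonormal pair.

**Step 2: Zero circulation gives a potential.** On the unit sphere, $\tilde W(y)=W(y)-y$ is a bounded tangent field that is odd almost everywhere. Let $\chi_\varepsilon$ be a smooth approximate identity on $SO(K)$, and set
$$W_\varepsilon(y)=\int O^\top\tilde W(Oy)\,\chi_\varepsilon(O)\,dO.$$
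These tangent fields are smooth, odd and uniformly bounded. By Step 1 and Fubini's theorem, they have zero circulation on every great circle. We show that each is a gradient. For $K=2$ this is immediate.

For $K\ge3$, restrict the one-form $\langle W_\varepsilon,dy\rangle$ to a great two-sphere, and write its exterior derivative as $h$ times the area form. The antipodal map preserves the one-form and reverses orientation, so $h$ is odd. By Stokes' theorem, $h$ has integral zero over every hemisphere.

The Funk–Hecke formula says that integration over hemispheres multiplies spherical harmonics of degree $j\ge1$ by
$$2\pi\int_0^1P_j(x)\,dx=\frac{2\pi\big(P_{j-1}(0)-P_{j+1}(0)\big)}{2j+1},$$
where $P_j$ is the Legendre polynomial. For odd $j$, the two values at zero are nonzero and have opposite signs, so this multiplier is nonzero. Hence $h=0$.

Any point of the sphere and any two tangent directions at it belong to a great two-sphere. So the one-form is closed. The sphere is simply connected, and thus $W_\varepsilon$ is the spherical gradient of a function $f_\varepsilon$.

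Normalize the $f_\varepsilon$ to vanish at one point. They are uniformly Lipschitz, so a subsequence converges uniformly to some $f$. On the cells, $W_\varepsilon\to\tilde W$ locally uniformly, so $f$ is $C^1$ there with gradient $\tilde W$. Then $N(y)=\|y\|e^{f(y/\|y\|)}$ satisfies $\nabla\log N=W$ on the cells, and is a potential. ∎

**Proof of Corollary 1.** Rounding changes each coordinate by at most its magnitude and leaves a largest coordinate unchanged. So $\mathcal Q$ is $K$-contractive. It is regular, with hyperplanes $y_i=\pm y_j$ and $sy_i=\pm(l+\frac12)y_j$ for $i\ne j$ and $0\le l<s$.

Consider the points $(1,x,\frac1{2s},0,\dots,0)$ with $1-\frac1{2s}<x<1$. They lie on the wall $y_3=y_1/(2s)$. On its two sides, $\mathcal Q$ is proportional to $(s,s,0,0,\dots)$ and to $(s,s,1,0,\dots)$.

A potential would be a constant multiple of $y_1+y_2$ on one side, and of $sy_1+sy_2+y_3$ on the other. Continuity would make $1+x$ and $s(1+x)+\frac1{2s}$ proportional on an interval, which is false. So there is no potential. By Step 2, some plane contained in none of the hyperplanes has nonzero circulation. Step 1 then gives a TD problem that diverges on a cone with nonempty interior. ∎

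## Appendix E. The Universal Threshold: Proof of Theorem 3

Let $\chi=\arccos(\delta^{-1/2})$. By (1), the angle between $u$ and $\mathcal Q(u)$ is at most $\chi$. The condition $\delta\gamma^2\le1$ is equivalent to $\beta+\chi\le\pi/2$.

Suppose this condition holds, and scale the problem so that it lies in some $\mathcal P(\gamma,\kappa)$. By Lemma 1 and compactness, $\beta_A=\max_{x\ne0}|\arg x^*Ax|<\beta$. Put
$$\Delta=\pi/2-\beta_A-\chi>0,\qquad\eta=\sin(\Delta/3)\le1/2.$$

Write the polar decomposition $A=HO$, with $H\succ0$ and $O$ orthogonal. If $Ox=e^{i\varphi}x$, then $x^*Ax=e^{i\varphi}x^*Hx$, so $|\varphi|\le\beta_A$. Hence $O$ turns every real vector by at most $\beta_A$.

If $\|\xi_t\|\le\eta\|y_t\|$, the angle between $y_t$ and $Oq_t$ is therefore at most $\Delta/3+\chi+\beta_A=\pi/2-2\Delta/3$. Together with (2), this gives
$$\langle y_t,Oq_t\rangle\ge\eta\|y_t\|\|q_t\|,\qquad\frac{\|y_t\|}{4\delta}\le\|q_t\|\le3\|y_t\|.$$
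Let $V_t=y_t^\top H^{-1}y_t$, so that $\|y_t\|^2\le V_t\le\kappa\|y_t\|^2$. For $\alpha\le\eta/3$,
$$V_{t+1}\le V_t-2\alpha\langle y_t,Oq_t\rangle+\alpha^2\|q_t\|^2\le\Big(1-\frac{\alpha\eta}{4\kappa\delta}\Big)V_t .$$
This proves stability.

Now suppose $\beta+\chi>\pi/2$. On $\mathbb R^2=\mathbb C$, let $\mathcal Q(y)=\cos\chi\cdot e^{i\chi}y$, which satisfies (1) with equality. Choose $\varphi\in(\pi/2-\chi,\beta)$. By Lemma 1, multiplication by $e^{i\varphi}$ is a TD matrix. The mean-path iteration multiplies $y_t$ by
$$1-\alpha\cos\chi\cdot e^{i(\varphi+\chi)},$$
whose real part exceeds one for every $\alpha>0$. ∎

## Appendix F. Markovian Sampling: Proof of Theorem 4

After $j$ steps, the chain $(X_i)$ is within total variation distance $2^{-\lfloor j/\tau\rfloor}$ of stationarity [18, Section 4.5]. So, if $f$ has stationary mean zero and $\|f\|\le B$, then
$$\|\mathbb E[f(X_{i+j})\mid X_i]\|\le2B\,2^{-\lfloor j/\tau\rfloor}.$$
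Expanding the square shows that an average of $b$ consecutive values of $f$ has second moment at most $8\tau B^2/b$, from any initial state.

The iterate $\theta_t$ is determined by $X_0,\dots,X_{tb-1}$. Conditioning on these transitions and taking $f=g(\cdot,\theta_t)-\bar g(\theta_t)$ gives
$$\mathbb E\|\xi_t\|^2\le\frac{16\tau}{b}\big(\sigma^2+G^2\,\mathbb E\|y_t\|^2\big).\tag{15}$$

Fix a sample path and a time $t$. Let $s<t$ be the last index with $\|\xi_s\|>\eta\|y_s\|$, if there is one. By (2) and $\alpha\|A\|\le1$,
$$\|y_{s+1}\|\le3\|y_s\|+2\|\xi_s\|\le5\|\xi_s\|/\eta.$$
Apply Definition 1 from time $s+1$, or from time $0$ if there is no such index. Errors from time $t$ onward do not affect $y_t$ and may be set to zero. In either case,
$$\|y_t\|^2\le C\rho^t\|y_0\|^2+\frac{25C}{\eta^2}\sum_{s<t}\rho^{t-1-s}\|\xi_s\|^2.$$

Let $Z_t$ be the expectation of the right side. By (15) and the assumption on $b$,
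$$Z_{t+1}\le\rho Z_t+\frac{400C\tau}{\eta^2b}\big(\sigma^2+G^2Z_t\big)\le\frac{1+\rho}{2}Z_t+\frac{400C\tau\sigma^2}{\eta^2b}.$$
Unrolling this recursion from $Z_0=C\|y_0\|^2$ proves the theorem. ∎
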